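\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{coro}[teo]{Corollary}
\newtheorem{proposition}[teo]{Proposition}
\newtheorem{lema}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{Obs}[teo]{Remark}
\newcommand{\cN}{\mathcal N}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\begin{frontmatter}

\title{Global Exact Controllability in Large Time of the Korteweg--de Vries Equation with Mixed Boundary Conditions and Small or Zero Viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Korteweg--de Vries--Burgers equation on $(0,L)$ with the boundary conditions $y(0)=y(L)=0$, $y_x(0)=y_x(L)$, a control acting on an arbitrary nonempty open set, and a bounded viscosity $\nu(t)\geq0$. For $\nu\equiv0$ the system is conservative and has no Kato smoothing. We prove that it is nevertheless globally exactly controllable in large time by square integrable controls: in $H^1_0$ with unique strong solutions, and in $L^2$ with weak solutions. These results persist, with time and cost independent of $\nu$, when $\nu$ is small in terms of the size of the data. For $L^2$ targets the control then has an additional part of order $(\sup\nu)^{1/2}$ in $L^2(0,T;H^{-1})$. For viscosities in any bounded range we obtain, again uniformly, exact controllability of small data in any time and null controllability of large data in large time. The proofs rest on an observability inequality that gains two derivatives for a viscosity of either sign, and on a skew-symmetric linearization of the convection term.
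\end{abstract}

\begin{keyword}
Korteweg--de Vries--Burgers equation, exact controllability, vanishing viscosity, stabilization.
\end{keyword}
\end{frontmatter}

\section{Introduction}

The Korteweg--de Vries (KdV) equation describes long waves in which nonlinear steepening is balanced by dispersion. On the line and on the circle it is reversible and preserves the $L^2$ norm. On an interval these two properties depend on the boundary conditions, and so does the control theory.

On the circle, Russell and Zhang \cite{RZ} obtained local exact controllability by a localized force. Laurent, Rosier and Zhang \cite{LRZ} made this result global in large time. Both works treat the nonlinearity in Bourgain spaces. On an interval, most of the literature since Rosier \cite{Ros} concerns the dissipative conditions $y(0)=y(L)=y_x(L)=0$, for which the Kato smoothing effect takes the place of these spaces. In that setting Capistrano-Filho, Pazoto and Rosier \cite{CPR} proved local controllability to the trajectories by an internal control. They also point out that exact controllability fails if the control region stays away from $x=L$.

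For the viscous Burgers equation, parabolic regularization rules out exact controllability, and one studies null controllability instead \cite{FG}. The Korteweg--de Vries--Burgers (KdVB) equation contains both dispersion and diffusion. Its controllability on unbounded domains is considered in \cite{Gal}, and its inviscid limit on the line and on the circle in \cite{GW,LL}. Uniform controllability in a different singular limit, that of zero dispersion for the linear KdV equation, is studied in \cite{GG}.

Here we deal with the system
\begin{equation}\label{sys}
\left\{\begin{array}{lll}
y_t+y_{xxx}-\nu(t)y_{xx}+yy_x=v&\mbox{in}&Q:=(0,L)\times(0,T),\\
y(0,t)=y(L,t)=0,\quad y_x(0,t)=y_x(L,t)&\mbox{on}&(0,T),\\
y(\cdot,0)=y_0&\mbox{in}&(0,L),
\end{array}\right.
\end{equation}
where the control $v$ acts in a nonempty open set $\omega\subset(0,L)$. These boundary conditions make $\partial_x^3$ skew-adjoint, a property used by Cerpa and Cr\'epeau \cite{CC} to stabilize the linear equation. When $\nu\equiv0$ there is no Kato smoothing, and there is no translation invariance on which to base Bourgain's analysis. The well-posedness of this inviscid problem was raised as an open question in \cite[Section 4]{CSZ}.

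Our starting point, and the closest earlier work, is the paper of Cerpa, Montoya and Zhang \cite{CMZ}. They added the diffusion term in order to recover the missing regularity, and proved local exact controllability to the trajectories of \eqref{sys} for $\nu\geq\nu_0>0$. This leaves three questions. Can the conservative equation itself be controlled? Do the controls stay bounded as the viscosity disappears? Can one reach large states that do not lie on a trajectory? We answer the first two affirmatively, and the third when the viscosity is small or zero.

Let us fix the notation. We write $\|\cdot\|$ for the norm of $H:=L^2(0,L)$, and
\begin{gather*}
W:=\{u\in H^2(0,L)\cap H^1_0(0,L):\ u'(0)=u'(L)\},\qquad D:=W\cap H^3(0,L),\\
Y^0_T:=C([0,T];H)\cap L^2(0,T;H^1_0),\qquad Y^1_T:=C([0,T];H^1_0)\cap L^2(0,T;W).
\end{gather*}
For $v\in L^2(0,T;H^{-1})$, a (weak) \emph{solution} of \eqref{sys} is a weakly continuous function $y:[0,T]\to H$ such that $y(0)=y_0$ and, in the sense of distributions,
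\[
\frac{d}{dt}\int_0^Ly\varphi\,dx=\int_0^L\Bigl(y\varphi'''+\nu y\varphi''+\frac12y^2\varphi'\Bigr)dx+\la v,\varphi\ra\qquad\forall\varphi\in D.
\]
Solutions in $Y^1_T$ are called \emph{strong}. The viscosity is only assumed to be measurable, and $\inf\nu$ denotes its essential infimum.

Suppose that $0\leq\nu(t)\leq\mu$ for some number $\mu$. We consider three versions of the problem of steering $y_0$ to a target $y_T$. In each of them $\cN$ is the size of the data, and $v_0,v_1\in L^2(Q)$ are supported in $\omega\times[0,T]$.
\begin{enumerate}
\item[(a)] $y_0,y_T\in H$ and $\cN=\|y_0\|+\|y_T\|$. The control is $v=v_0+\sqrt\mu\,\partial_xv_1$.
\item[(b)] $y_0\in H$, $y_T\in H^1_0$ and $\cN=\|y_0\|+\|y_T\|_{H^1}$. The control is $v=v_0$, and $v_1=0$.
\item[(c)] $y_0,y_T\in H^1_0$ and $\cN=\|y_0\|_{H^1}+\|y_T\|_{H^1}$. The control is as in (b), and the solution must be strong.
\end{enumerate}
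We call the problem \emph{solvable in time $T$ with cost $C$} if there are such a control and a solution of \eqref{sys} with
\[
y(T)=y_T,\qquad\|v_0\|_{L^2(Q)}+\|v_1\|_{L^2(Q)}\leq C\cN,
\]
and if moreover, whenever $\inf\nu>0$ or the problem is (c), $y$ belongs to $Y^0_T$ and is the only solution in that space. All constants below may depend on $L$ and $\omega$.

\begin{teo}\label{T.local}
Let $T,\bar\mu>0$. There exist $\delta,C>0$ such that, whenever $0\leq\nu\leq\mu\leq\bar\mu$ and $\cN\leq\delta$, each of the problems {\rm(a), (b), (c)} is solvable in time $T$ with cost $C$.
\end{teo}

\begin{teo}\label{T.global}
Let $R,\bar\mu>0$. There exist $\mu_*,\delta_*,T_0,C>0$ with the following property. Let $T\geq T_0$, $0\leq\nu\leq\mu\leq\bar\mu$ and $\cN\leq R$. If $\mu\leq\mu_*$, each of the problems {\rm(a), (b), (c)} is solvable in time $T$ with cost $C$. The condition $\mu\leq\mu_*$ can be dropped if the norm of $y_T$ appearing in $\cN$ is at most $\delta_*$, in particular if $y_T=0$.
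\end{teo}

Taking $\mu=0$ gives the result for the conservative equation.

\begin{coro}\label{C.inviscid}
Let $\nu\equiv0$ and $R>0$. There is $T>0$ such that any two states in the ball of radius $R$ of $L^2(0,L)$ are joined by a weak solution of \eqref{sys} with $v\in L^2(\omega\times(0,T))$. Any two states in the ball of radius $R$ of $H^1_0(0,L)$ are joined, with a control in the same space, by a strong solution, which is unique in $Y^0_T$.
\end{coro}

We also obtain a uniform stabilization result and a uniform, global form of controllability to the trajectories. From now on we fix $\theta\in C_c^\infty(\omega)$ with $\theta\geq0$ and $\int\theta=1$.

\begin{teo}\label{T.stab}
Let $R,\bar\mu>0$. There exist $C,\gamma>0$ such that, whenever $\inf\nu>0$, $\nu\leq\bar\mu$ and $\|y_0\|\leq R$, system \eqref{sys} with the feedback $v=-\theta y$ has a unique solution belonging to $Y^0_T$ for every $T$, and $\|y(t)\|\leq Ce^{-\gamma t}\|y_0\|$ for all $t\geq0$.
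\end{teo}

\begin{coro}\label{C.traj}
Let $R,\bar\mu>0$. There exist $T,C>0$ with the following property. Let $\nu\in(0,\bar\mu]$ be constant, let $\overline y\in Y^0_T$ be an uncontrolled solution, and let $\|y_0\|,\|\overline y(0)\|\leq R$. Then problem {\rm(a)} with $\mu=\nu$ and $y_T=\overline y(T)$ is solvable in time $T$ with cost $C$.
\end{coro}

\begin{Obs}\label{R.scope}
The target space in (b) is optimal: if $\inf\nu>0$ and $v\in L^2(Q)$, the solution in $Y^0_T$ satisfies $y(T)\in H^1_0$ (Remark \ref{R.reach}). Thus, in spite of its diffusion, the KdVB system is locally exactly controllable in the largest possible space.

Our results have three limits. When $\inf\nu=0$, we do not prove that the weak solutions in (a) and (b) are unique, and we neither prove nor use well-posedness of the uncontrolled inviscid equation. Large data are treated only in large time. Large targets are treated only for small viscosity. In particular, the theorem of \cite{CMZ}, which holds near any trajectory and in any time, is not a special case of ours.
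\end{Obs}

The proofs have three ingredients.
\begin{enumerate}
\item[i)] An observability inequality that gains two derivatives on the source term and holds for a viscosity of any sign (Theorem \ref{T.obs}). We create diffusion outside $\omega$ by an exponential change of unknown. Such conjugations are known on the line and on the circle \cite{CKS,AW,BFH}. We combine this with a multiplier of order $-2$, in the spirit of \cite{LRZ}. The new difficulty is to carry the estimate through the boundary, which we do with the conserved norm $\||\partial_x^3|^{-1/3}q\|$.
\item[ii)] A bilinear operator $N_uz$ with $N_yy=yy_x$, which is skew-symmetric in $z$ and, for $u\in L^2$, maps $L^2$ into the space of sources allowed in i). It plays the role of a paraproduct \cite{Bony}. It lets us run a Kakutani argument, as in \cite{CPR}, with constants that do not rely on any smoothing effect.
\item[iii)] A stabilization theorem that tolerates a small negative viscosity and can therefore be applied backward in time from the target. Joining stabilization to local controllability is the scheme of \cite{DGL,LRZ}. The reduction of decay to unique continuation follows \cite{PVZ,LRZ}.
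\end{enumerate}

Section \ref{S.wp} contains the functional setting and the well-posedness results. The observability inequality is proved in Section \ref{S.obs} and applied to two linear systems in Section \ref{S.lin}. Section \ref{S.loc} proves Theorem \ref{T.local}, and Section \ref{S.glob} proves the remaining results.

\section{Well--posedness}\label{S.wp}

After shrinking $\omega$ around the support of $\theta$, it is enough to find $v_0,v_1$ that vanish outside $\omega$. We put $Q_\omega=\omega\times(0,T)$, fix an open interval $\omega_0$ on which $\theta>0$, and set
\[
b_0(x):=x-L\int_0^x\theta,\qquad\mbox{so that}\quad b_0'=1-L\theta,\quad b_0(0)=b_0(L)=0.
\]
The function $b_0$ extends to a smooth $L$-periodic function.

\subsection{Functional setting}

The operator $A=\partial_x^3$ with domain $D$ is skew-adjoint in $H$, as an integration by parts shows. It has compact resolvent, and it is injective because $x(L-x)\notin D$. Let $M=|A|^{1/3}$, and let $X^s$, $s\in\mathbb R$, be the associated Hilbert scale, with norms $\|u\|_s=\|M^su\|$. Thus $X^0=H$, $X^3=D$, and $X^{-s}$ is the dual of $X^s$. By interpolation, $X^s\subset H^s(0,L)$ for $0\leq s\leq3$.

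Derivatives of rough functions are defined by $\la F_x,\varphi\ra=-\int F\varphi'$ and $\la F_{xx},\varphi\ra=\int F\varphi''$, and $yy_x$ means $(y^2/2)_x$. Then \eqref{sys} reads $y_t+Ay-\nu y_{xx}+yy_x=v$. The \emph{reflection} $(x,t)\mapsto(L-x,T-t)$ preserves the spaces $X^s$. It transforms this equation into one of the same form, with viscosity $-\nu(T-t)$ and force $-v(L-x,T-t)$.

The first lemma is an interpolation result of the type found in \cite{Gri}.

\begin{lema}\label{L.scale}
$X^1=H^1_0(0,L)$ and $X^2=W$, with equivalent norms.
\end{lema}
\begin{proof}
The inclusions $X^1\subset H^1_0$ and $X^2\subset W$ follow from the density of $D$. Conversely, let $u\in H^1_0$ and $j=1$, or $u\in W$ and $j=2$. Since $X^j=(H,D)_{j/3,2}$, it suffices to find $u_\varepsilon\in D$ with
\begin{equation}\label{Kfun}
\int_0^{L/2}\varepsilon^{-2j}\bigl(\|u-u_\varepsilon\|+\varepsilon^3\|u_\varepsilon'''\|\bigr)^2\frac{d\varepsilon}\varepsilon\leq C\|u\|_{H^j}^2.
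\end{equation}
Regard $u$ as an element of $H^j(\mathbb R/L\mathbb Z)$. Take $\rho,\eta\in C_c^\infty(-1,1)$ with $\rho$ even, $\int\rho=1$, $\int x^2\rho=0$ and $\eta(0)=1$. With $\rho_\varepsilon=\varepsilon^{-1}\rho(\cdot/\varepsilon)$, define on the circle
\[
u_\varepsilon=\rho_\varepsilon*u-c_\varepsilon\eta(\cdot/\varepsilon),\qquad c_\varepsilon=(\rho_\varepsilon*u)(0).
\]
This function is smooth, periodic and zero at $0$, so it lies in $D$. Since $|1-\hat\rho(\xi)|+|\xi^3\hat\rho(\xi)|\leq C\min(1,|\xi|^3)$, Parseval's identity gives \eqref{Kfun} with $\rho_\varepsilon*u$ in place of $u_\varepsilon$. The correction contributes at most $C\int\varepsilon^{-2j}c_\varepsilon^2\,d\varepsilon$. Now $c_\varepsilon=\int\rho(z)u^e(\varepsilon z)dz$, where $u^e$ is the even part of $u$. We have $u^e(0)=0$, and also $(u^e)'(0)=0$ if $j=2$. By the inequalities of Minkowski and Hardy, the correction is bounded by $C\|x^{-j}u^e\|^2_{L^2(0,L/2)}\leq C\|u\|_{H^j}^2$.
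\end{proof}

Away from the endpoints, $M^2$ behaves like $-\partial_x^2$.

\begin{lema}\label{L.local}
The operator $Sw:=w+(M^{-2}w)''$ is bounded on $H$. For each compact set $I\subset(0,L)$ there is $C_I$ such that $\|Sw\|_{L^2(I)}\leq C_I\|w\|_{-1}$.
\end{lema}
\begin{proof}
Boundedness follows from $X^2\subset H^2$. Let $(e_n)$ be a complex orthonormal basis with $Ae_n=(ik_n)^3e_n$, $k_n\in\mathbb R\setminus\{0\}$. Then $Me_n=|k_n|e_n$. Also $\sum k_n^{-6}<\infty$, because the embedding $H^3\subset L^2$ is Hilbert--Schmidt. Solving the differential equation gives
\[
e_n=a_0e^{ik_nx}+a_1e^{\zeta_1x}+a_2e^{\zeta_2(x-L)},\qquad|\zeta_1|=|\zeta_2|=|k_n|,\quad-\mathrm{Re}\,\zeta_1=\mathrm{Re}\,\zeta_2=\tfrac{\sqrt3}2|k_n|.
\]
After normalization in $L^2$, the Gram matrix of these three exponentials tends to the identity as $|k_n|\to\infty$. Hence $|a_1|+|a_2|\leq C|k_n|^{1/2}$. The first exponential cancels in $Se_n=e_n+k_n^{-2}e_n''$, so $\|Se_n\|_{L^2(I)}\leq Ce^{-c|k_n|}$. Expand $w$ in the basis and apply the Cauchy--Schwarz inequality, using $\sum k_n^2e^{-2c|k_n|}<\infty$.
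\end{proof}

We put $Y^s_T=C([0,T];X^s)\cap L^2(0,T;X^{s+1})$, which agrees with the earlier notation for $s=0,1$.

For $q\in X^{-1}=H^{-1}$, let $p=Jq\in H$ be the primitive of $q$ with zero mean. Its norm $\|p\|$ is equivalent to $\|q\|_{-1}$. Given $b\in C^\infty([0,L])$ with $b(0)=b(L)=0$, define
\[
Bq(x):=-\int_0^xbp+\frac xL\int_0^Lbp.
\]
The operator $B$ is bounded from $X^{-1}$ to $X^1$. Because $b$ vanishes at both ends, it is also bounded from $H$ to $X^2$ and from $X^1$ to $D$. Moreover $(Bq)''=-(bp)'$, and
\begin{equation}\label{Bprop}
\la\tilde q,Bq\ra=\int b\,(J\tilde q)(Jq),\qquad\la q_{xx},Bq\ra=-\int bq^2-\int b'pq\qquad(q,\tilde q\in H).
\end{equation}

\begin{lema}\label{L.id}
Let $s\in\{-1,0,1\}$, $q\in L^2(0,T;X^{s+1})$ and $f:=q_t+Aq\in L^2(0,T;X^{s-1})$. Then $q\in Y^s_T$, with norm bounded by a constant times the sum of these two norms, and
\begin{equation}\label{energy}
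\frac12\frac d{dt}\|q\|_s^2=\la f,M^{2s}q\ra.
\end{equation}
If $s=0$ and $\beta\in C^\infty([0,L])$ satisfies $\beta(0)=\beta(L)$, then Kato's identity \cite{Kato} holds:
\begin{equation}\label{kato}
\frac12\frac d{dt}\int\beta q^2+\frac32\int\beta'q_x^2-\frac12\int\beta'''q^2=\la f,\beta q\ra.
\end{equation}
If $s=-1$ and $b,B,p$ are as above, then
\begin{equation}\label{mult}
\frac12\frac d{dt}\int bp^2+\frac32\int b'q^2+\int b''pq=\la f,Bq\ra.
\end{equation}
\end{lema}
\begin{proof}
Suppose first that $q\in H^1(0,T;D)$. Then \eqref{energy} holds because $A$ is skew-adjoint and commutes with $M$. Identity \eqref{kato} follows by integration by parts, the only boundary term being $[\beta q_x^2]_0^L=0$. For \eqref{mult}, use \eqref{Bprop} and
\[
\la Aq,Bq\ra=-\la q,(Bq)'''\ra=\int q\,(b''p+2b'q+bq_x)=\frac32\int b'q^2+\int b''pq.
\]
In general, let $P_n$ be the spectral projection of $M$ on $[0,n]$. Then $P_nq\in H^1(0,T;D)$ solves the equation with source $P_nf$. Apply \eqref{energy} to $(P_n-P_m)q$, integrate from $t_0$ to $t$, and average over $t_0$. This shows that $P_nq$ converges in $Y^s_T$. The same computation for $P_nq$ gives the bound, and all three identities pass to the limit.
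\end{proof}

We record two computations involving a parameter $\kappa\geq0$. Put
\begin{equation}\label{notation}
\nu_\kappa=\nu+2\kappa,\qquad d=\nu+2L\kappa\theta,\qquad G=e^{2\kappa b_0/3},\qquad\beta=G^2.
\end{equation}
Multiplication by $G$ is an isomorphism of $X^s$ for $|s|\leq3$, and $3G'=2\kappa(1-L\theta)G$. Applying the Leibniz rule to test functions, we find for $q\in L^2(Q)$ and $w=Gq$
\begin{equation}\label{gauge}
w_t+Aw-\nu_\kappa w_{xx}=G(q_t+Aq-\nu q_{xx})-2L\kappa(\theta w)_{xx}+(K_0+\nu K_1)w.
\end{equation}
Here $K_0,K_1$ are first order differential operators with smooth coefficients, independent of $t$ and $\nu$. In particular they are bounded from $H$ to $X^{-1}$.

Next, if $q\in Y^0_T$ and $q_t+Aq\mp(dq_x)_x=g\in L^2(0,T;X^{-1})$, then \eqref{kato} gives
\begin{equation}\label{weighted}
\frac12\frac d{dt}\int\beta q^2+\int\Bigl(\frac32\beta'\pm d\beta\Bigr)q_x^2=\la g,\beta q\ra+\frac12\int\bigl(\beta'''\pm(d\beta')_x\bigr)q^2,
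\end{equation}
where
\begin{equation}\label{signs}
\tfrac32\beta'+d\beta=\nu_\kappa\beta,\qquad\tfrac32\beta'-d\beta=(2\kappa-\nu-4L\kappa\theta)\beta.
\end{equation}
For $\kappa$ and $\nu$ in a bounded range, $\|\beta-1\|_{C^3}\leq C\kappa$, so the last term of \eqref{weighted} is at most $C\kappa\|q\|^2$.

\subsection{Linear case}

In this subsection $0<\nu_0\leq\nu(t)\leq\nu_1$. Constants depend on $\nu_0$, $\nu_1$ and an upper bound for $T$.

\begin{proposition}\label{P.neg}
If $w\in L^2(Q)$ and $w_t+Aw-\nu w_{xx}=f\in L^2(0,T;X^{-2})$, then
\[
\|w(t)\|_{-1}^2+\int_0^t\|w\|^2\leq C\Bigl(\|w(0)\|_{-1}^2+\int_0^t\|f\|_{-2}^2\Bigr),\qquad0\leq t\leq T.
\]
\end{proposition}
\begin{proof}
Let $I_r=(0,r)\cup(L-r,L)$, and let $C_0$ be the norm of $S$ on $H$. By Lemma \ref{L.local},
\[
\la w_{xx},M^{-2}w\ra=-\|w\|^2+\la w,Sw\ra\leq-\tfrac12\|w\|^2+C_0^2\|w\|^2_{L^2(I_r)}+C_r\|w\|_{-1}^2.
\]
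Put $K=\nu_1C_0^2$, which does not depend on $r$. From \eqref{energy} we get
\begin{equation}\label{neg1}
\frac12\frac d{dt}\|w\|_{-1}^2+\frac{\nu_0}2\|w\|^2\leq K\|w\|^2_{L^2(I_r)}+C_r\|w\|_{-1}^2+\|f\|_{-2}\|w\|.
\end{equation}
Choose a smooth function $0\leq\chi\leq1$ with $\chi=1$ on $I_r$ and $\int\chi\leq4r$, and set
\[
b(x)=\frac{2K}3\Bigl(\int_0^x\chi-\frac xL\int_0^L\chi\Bigr).
\]
Then $b(0)=b(L)=0$, $|b|\leq4Kr$ and $\frac32b'\geq K1_{I_r}-4Kr/L$. With $p=Jw$, \eqref{mult} and \eqref{Bprop} give
\begin{equation}\label{neg2}
\frac12\frac d{dt}\int bp^2+\int\Bigl(\frac32b'+\nu b\Bigr)w^2\leq C_r\bigl(\|w\|_{-1}+\|f\|_{-2}\bigr)\|w\|.
\end{equation}
Fix $r$ so small that $4Kr(L^{-1}+\nu_1)\leq\nu_0/4$ and $|\int bp^2|\leq\frac12\|w\|_{-1}^2$. Then $E=\|w\|_{-1}^2+\int bp^2$ is equivalent to $\|w\|_{-1}^2$. When \eqref{neg1} and \eqref{neg2} are added, the terms on $I_r$ cancel, and we obtain
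\[
E'+\tfrac{\nu_0}4\|w\|^2\leq C\bigl(E+\|f\|_{-2}^2\bigr).
\]
Gronwall's lemma concludes the proof.
\end{proof}

\begin{proposition}\label{P.lin}
Let $j\in\{0,1\}$, $y_0\in X^j$ and $f\in L^2(0,T;X^{j-1})$. The problem $y_t+Ay-\nu y_{xx}=f$, $y(0)=y_0$, has a unique solution in $Y^j_T$, and $\|y\|_{Y^j_T}\leq C(\|y_0\|_j+\|f\|_{L^2(0,T;X^{j-1})})$.
\end{proposition}
\begin{proof}
For $j=0$, the Galerkin approximations in the ranges of $P_n$ are bounded in $L^\infty(0,T;H)\cap L^2(0,T;X^1)$ by the energy estimate. A weak limit solves the problem. Lemma \ref{L.id} gives continuity in time and uniqueness.

Let $j=1$, and let $y\in Y^0_T$ be this solution. Given $g\in L^2(Q)$, the reflection provides $q\in Y^0_T$ with $-q_t-Aq-\nu q_{xx}=g$ and $q(T)=0$. By the polarized form of \eqref{energy}, and by Proposition \ref{P.neg} applied to the reflection of $q$,
\[
\Bigl|\iint_Qyg\Bigr|=\Bigl|\la y_0,q(0)\ra+\iint_Qfq\Bigr|\leq C\bigl(\|y_0\|_1+\|f\|_{L^2(Q)}\bigr)\|g\|_{L^2(0,T;X^{-2})}.
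\]
Thus $y\in L^2(0,T;X^2)$, with the required bound. Lemma \ref{L.id} with $s=1$ completes the proof.
\end{proof}

\subsection{Nonlinear case}

We allow a feedback in the equation. For $\kappa\geq0$ and $\lambda\in\{0,1\}$, consider
\begin{equation}\label{closed}
y_t+Ay-\nu y_{xx}+yy_x=2L\kappa(\theta y_x)_x-\lambda\theta y+v,\qquad y(0)=y_0.
\end{equation}
Here $\nu$ may take negative values.

\begin{proposition}\label{P.nl}
Assume $\nu+2\kappa\geq\nu_0>0$ and $|\nu|+\kappa\leq\nu_1$.
\begin{enumerate}
\item[i)] For $y_0\in H$ and $v\in L^2(0,T;X^{-1})$, problem \eqref{closed} has a unique solution in $Y^0_\tau$ for some $\tau>0$. It can be continued as long as $\|y(t)\|$ stays bounded.
\item[ii)] Suppose that $y\in Y^0_T$ is a solution with $\sup_t\|y(t)\|\leq R$, $y_0\in X^1$ and $v\in L^2(Q)$. Then $y\in Y^1_T$ and $\|y\|_{Y^1_T}\leq C(\|y_0\|_1+\|v\|_{L^2(Q)})$, with $C=C(R,T,\nu_0,\nu_1)$.
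\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{gauge}, the equation for $w=Gy$ is
\[
w_t+Aw-\nu_\kappa w_{xx}=(a_1+c_1w)w_x+(a_0+c_0w)w+Gv,
\]
where the coefficients $a_i,c_i$ are bounded together with their $x$-derivatives. From $\|w\|_{L^\infty}^2\leq C\|w\|\|w\|_1$ we get
\[
\|w\tilde w\|_{L^2(0,\tau;H)}\leq C\tau^{1/4}\|w\|_{Y^0_\tau}\|\tilde w\|_{Y^0_\tau}.
\]
This controls the quadratic terms in $L^2(0,\tau;X^{-1})$. The linear terms are bounded there by $C\tau^{1/2}\|w\|_{Y^0_\tau}$. Part i) follows from Proposition \ref{P.lin} and the contraction principle.

For ii), regard $U_i=a_i+c_iw\in L^\infty(0,T;H)$ as given, and put $Pz=U_1z_x+U_0z$. Then
\[
\|Pz\|\leq C\|z\|_1^{1/2}\|z\|_2^{1/2},\qquad\|Pz\|_{-1}\leq C\|z\|_1,\qquad|\la Pz,z\ra|\leq C\|z\|^{1/2}\|z\|_1^{3/2}.
\]
Consider the linear problem $z_t+Az-\nu_\kappa z_{xx}=Pz+Gv$, $z(0)=Gy_0$. By the first bound and Proposition \ref{P.lin}, it can be solved in $Y^1$ by contraction on time intervals whose length depends only on $R,\nu_0,\nu_1$. This gives $z\in Y^1_T$ with the stated estimate. By the other two bounds, \eqref{energy} and Gronwall's lemma, this linear problem has at most one solution in $Y^0_T$. Hence $z=w$.
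\end{proof}

\begin{Obs}\label{R.reach}
Let $\inf\nu>0$. Taking $\kappa=\lambda=0$ and using the energy estimate, we see that \eqref{sys} has a unique solution in $Y^0_T$. If $v\in L^2(Q)$, part ii) can be applied from any time at which $y(t)\in X^1$. Hence $y(T)\in H^1_0$.
\end{Obs}

The next lemma allows us to pass to the limit in $yy_x$ with no bound on $y_x$.

\begin{lema}\label{L.comp}
Let $z_n$ be bounded in $L^\infty(0,T;H)$ and satisfy $\partial_tz_n+Az_n+\sigma_nz_n\partial_xz_n=g_n$, where $\sigma_n\to\sigma$ in $\mathbb R$ and $g_n\rightharpoonup g$ in $L^2(0,T;X^{-1})$. Then a subsequence converges in $C([0,T];X^{-1})$ to a weakly continuous function $z:[0,T]\to H$ with $z_t+Az+\sigma zz_x=g$. If in addition $\iint_Q\theta z_n^2\to0$, the convergence is strong in $L^2(Q)$.
\end{lema}
\begin{proof}
Since $X^{7/4}\subset C^1([0,L])$, the sequence $f_n=\partial_tz_n+Az_n$ is bounded in $L^2(0,T;X^{-7/4})$. Along a subsequence it has a weak limit $f$. By the Arzel\`a--Ascoli theorem we may also assume $z_n\to z$ in $C([0,T];X^{-1})$. The limit is bounded in $H$, hence weakly continuous.

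The difference $r_n=z_n-z$ satisfies $\partial_tr_n+Ar_n=f_n-f$. Let $b$ be smooth with $b(0)=b(L)=0$. Uniformly in $t$, $Br_n$ is bounded in $X^2$ and tends to zero in $X^1$, hence also in $X^{7/4}$. Multiplying \eqref{mult} by $\psi\in C^1([0,T])$ and integrating, we obtain
\begin{equation}\label{defect}
\iint_Q\psi\,b'r_n^2\longrightarrow0.
\end{equation}
Since $z_n^2-z^2=r_n^2+2zr_n$ and $r_n\rightharpoonup0$ in $L^2(Q)$, it follows that $\iint\psi b'z_n^2\to\iint\psi b'z^2$. We may take for $b$ any smooth element of $D$. These are dense in $D$, so $z$ solves the limit equation.

If $\iint\theta z_n^2\to0$, then $\theta z=0$ and $\iint\theta r_n^2\to0$. Now \eqref{defect} with $\psi=1$ and $b=b_0$ gives $r_n\to0$ in $L^2(Q)$.
\end{proof}

\section{Observability inequality}\label{S.obs}

We first need unique continuation for rough solutions. For solutions in $L^2(0,T;H^3_{loc})$ this property is due to Saut and Scheurer \cite{SS}, and Steps 2 and 3 below follow their Carleman method.

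\begin{lema}\label{L.uc}
Let $\nu\in L^\infty(0,T)$, $\sigma\in\mathbb R$, and $y\in L^2(Q)$ with $\sigma y\in L^\infty(0,T;H)$. If $y_t+y_{xxx}-\nu y_{xx}+\sigma yy_x=0$ in $\mathcal D'(Q)$ and $y=0$ in $\omega_0\times(0,T)$, then $y=0$ in $Q$.
\end{lema}
\begin{proof}
Fix $x_0\in\omega_0$.

\smallskip\noindent\textit{Step 1. Interior regularity.} Let $U\in L^\infty(0,T;H)$. Suppose that $z\in L^2_{loc}(Q)$ vanishes in $\omega_0\times(0,T)$ and solves $z_t+z_{xxx}-\nu z_{xx}=(Uz)_x$. We claim that $z_x\in L^2_{loc}(Q)$.

Let $\eta\in C_c^\infty(\mathbb R)$ and $\eta_\varepsilon=\varepsilon^{-1}\eta(\cdot/\varepsilon)$. Put $h=\eta_\varepsilon*z$ and $F=\eta_\varepsilon*(Uz)$, with convolution in $x$. For small $\varepsilon$, $h$ vanishes near $x=x_0$. Take $x_1\in(x_0,L)$, $0\leq\psi\in C_c^\infty(0,T)$, and $b=e^{-Kx}(x_1-x)^4$ with $K=2\|\nu\|_\infty+1$. Multiplying the equation for $h$ by $\psi bh$ and integrating over $(x_0,x_1)\times(0,T)$ gives
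\[
\iint\psi\Bigl(\frac32b'+\nu b\Bigr)h_x^2=\frac12\iint(\psi'b+\psi b'''+\nu\psi b'')h^2-\iint\psi F(bh)_x.
\]
Here $\frac32b'+\nu b\leq-b$. For $x_1<x_0$ we use $b=e^{Kx}(x-x_1)^4$, for which $\frac32b'+\nu b\geq b$. In both cases $\iint\psi bh_x^2$ is bounded by the squares of local $L^2$ norms of $h$ and $F$.

Suppose that $z\in L^2_tL^r_x$ locally, for some $r\in[2,\infty]$. By the inequalities of H\"older and Young, $F=O(\varepsilon^{-1/r})$ in $L^2_{loc}(Q)$. Therefore
\begin{equation}\label{boot}
\partial_x(\eta_\varepsilon*z)=O(\varepsilon^{-1/r})\quad\mbox{in }L^2_{loc}(Q),\qquad\mbox{for every }\eta\in C_c^\infty(\mathbb R).
\end{equation}
For a mollifier $\rho$ we can write $\rho_\varepsilon-\rho_{2\varepsilon}=\varepsilon\partial_x\eta_\varepsilon$ with $\eta\in C_c^\infty$. So $z^\varepsilon=(\rho_\varepsilon-\rho_{2\varepsilon})*z$ is $O(\varepsilon^{1-1/r})$, and $\partial_xz^\varepsilon$ is $O(\varepsilon^{-1/r})$, in $L^2_{loc}(Q)$. By the Gagliardo--Nirenberg inequality,
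\[
z^\varepsilon=O\bigl(\varepsilon^{\frac12-\frac1r+\frac1{\tilde r}}\bigr)\quad\mbox{locally in }L^2_tL^{\tilde r}_x,\qquad2\leq\tilde r\leq\infty.
\]
The exponent is $1/4$ for $(r,\tilde r)=(2,4)$ and for $(r,\tilde r)=(4,\infty)$. Summing over dyadic $\varepsilon$, we get first $z\in L^2_tL^4_x$ and then $z\in L^2_tL^\infty_x$, locally. Now \eqref{boot} with $r=\infty$ and $\eta=\rho$ proves the claim.

Apply the claim to $z=y$ with $U=-\sigma y/2$, and then to $z=y_x$ with $U=-\sigma y$. We obtain $y_{xx}\in L^2_{loc}(Q)$. The function $p=\int_{x_0}^xy$ satisfies
\begin{equation}\label{prim}
p_t+p_{xxx}=\nu p_{xx}+Up_x,\qquad U=-\sigma y/2,
\end{equation}
because the difference of the two sides is independent of $x$ and vanishes in $\omega_0\times(0,T)$. In particular $p_t,p_{xxx}\in L^2_{loc}(Q)$.

\smallskip\noindent\textit{Step 2. A local Carleman estimate.} Let $\phi=(x-x_*)^2-\Theta(t-t_1)^2$, where $x_*\in\{-L,2L\}$, $\Theta>0$ and $t_1\in(0,T)$. Put $a=s\phi_x$, so that $a'=2s$ and $|a|\geq2sL$. For $w\in C_c^\infty(Q)$,
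\begin{gather*}
e^{s\phi}(\partial_t+\partial_x^3)(e^{-s\phi}w)=L_1w+L_2w-s\phi_tw,\\
L_1w=w_t+w_{xxx}+3a^2w_x+3aa'w,\qquad L_2w=-3(aw_x)_x-a^3w.
\end{gather*}
Since $a$ is independent of $t$ and $a''=0$, integration by parts gives
\[
\iint_QL_1w\,L_2w=\frac92\iint_Qa'\bigl(w_{xx}^2+2a^2w_x^2+a^4w^2\bigr)-\frac32\iint_Q(a')^3w^2.
\]
Hence, for large $s$,
\begin{equation}\label{carl}
\iint_Q\bigl(sw_{xx}^2+s^3w_x^2+s^5w^2\bigr)\leq C\iint_Qe^{2s\phi}\bigl|(\partial_t+\partial_x^3)(e^{-s\phi}w)\bigr|^2.
\end{equation}
By mollification, this holds for all compactly supported $w$ with $w_t,w_{xxx}\in L^2(Q)$.

\smallskip\noindent\textit{Step 3. Conclusion.} Let $(x_1,t_1)\in Q$ with $x_1>x_0$. Take $x_*=2L$ and numbers $L^2<c_2<c_1<(x_1-2L)^2$. For large $\Theta$, the set $\{x_0\leq x\leq L,\ \phi\geq c_2\}$ is a compact subset of $Q$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,c_2]$ and to $1$ on $[c_1,\infty)$. Put $u=\chi(\phi)p1_{x>x_0}$ and $w=e^{s\phi}u$. By \eqref{prim},
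\[
u_t+u_{xxx}=\nu u_{xx}+Uu_x+g,
\]
where $g\in L^2(Q)$ is supported in $\{\phi\leq c_1\}$. With all norms in $L^2(Q)$, the embedding $H^1\subset L^\infty$ gives
\[
\|e^{s\phi}(\nu u_{xx}+Uu_x)\|\leq C\bigl(\|w_{xx}\|+s\|w_x\|+s^2\|w\|\bigr).
\]
For large $s$ these terms are absorbed by the left side of \eqref{carl}. Thus $\iint e^{2s\phi}u^2\leq Ce^{2sc_1}$. Letting $s\to\infty$, we find $p=0$ near $(x_1,t_1)$. The region $x<x_0$ is treated symmetrically, with $x_*=-L$.
\end{proof}

\begin{teo}\label{T.obs}
Let $T,\bar\mu>0$. There is $C>0$ such that, for every measurable $\nu$ with $|\nu|\leq\bar\mu$ and every $q\in L^2(Q)$ with $f:=q_t+Aq-\nu q_{xx}\in L^2(0,T;X^{-2})$,
\begin{equation}\label{obs}
\sup_{0\leq t\leq T}\|q(t)\|_{-1}+\|q\|_{L^2(Q)}\leq C\bigl(\|q\|_{L^2(Q_\omega)}+\|f\|_{L^2(0,T;X^{-2})}\bigr).
\end{equation}
\end{teo}
\begin{proof}
\textit{Step 1. The estimate up to a compact term.} Take $2\kappa=\bar\mu+1$ in \eqref{gauge}, so that $1\leq\nu_\kappa\leq2\bar\mu+1$. The operators $K_i:H\to X^{-2}$ are compact. Therefore $\|K_iw\|_{-2}\leq\varepsilon\|w\|+C_\varepsilon\|w\|_{-1}$ for every $\varepsilon>0$. Also $\|(\theta w)_{xx}\|_{-2}\leq C\|q\|_{L^2(\omega)}$.

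Apply Proposition \ref{P.neg} to $w=Gq$ starting from a time $t_0$, choose $\varepsilon$ small, and use Gronwall's lemma. This gives
\[
\sup_{t_0\leq t\leq T}\|q(t)\|_{-1}^2+\int_{t_0}^T\|q\|^2\leq C\bigl(\|q(t_0)\|_{-1}^2+\|q\|_{L^2(Q_\omega)}^2+\|f\|^2_{L^2(0,T;X^{-2})}\bigr).
\]
No sign condition on $\nu$ was used, so the reflection gives the same bound on $[0,t_0]$. Averaging over $t_0$, we obtain
\begin{equation}\label{obs0}
\|q\|_{Y^{-1}_T}\leq C\bigl(\|q\|_{L^2(0,T;X^{-1})}+\|q\|_{L^2(Q_\omega)}+\|f\|_{L^2(0,T;X^{-2})}\bigr).
\end{equation}

\noindent\textit{Step 2. Removal of the compact term.} If \eqref{obs} fails, then by \eqref{obs0} there are $\nu_n,q_n,f_n$ with $\|q_n\|_{L^2(0,T;X^{-1})}=1$, $q_n\to0$ in $L^2(Q_\omega)$ and $f_n\to0$ in $L^2(0,T;X^{-2})$. The sequence $q_n$ is bounded in $L^2(Q)\cap H^1(0,T;X^{-3})$. By the Aubin--Lions lemma we may assume that $q_n\to q$ strongly in $L^2(0,T;X^{-1})$ and weakly in $L^2(Q)$. We may also assume that $\nu_n\to\nu$ weakly-$*$ in $L^\infty(0,T)$. Then $\nu_nq_n\to\nu q$ in $\mathcal D'(Q)$. So $q$ is a nonzero solution of $q_t+q_{xxx}-\nu q_{xx}=0$ that vanishes in $Q_\omega$. This contradicts Lemma \ref{L.uc}.
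\end{proof}

\section{Exact controllability of the linearized systems}\label{S.lin}

\subsection{Regular data}

\begin{proposition}\label{P.strong}
Let $|\nu|\leq\bar\mu$. There is a linear map $(y_0,y_T,h)\mapsto(y,v)$ from $X^1\times X^1\times L^2(Q)$ to $Y^1_T\times L^2(Q_\omega)$, with norm bounded in terms of $T$ and $\bar\mu$, such that
\[
y_t+Ay-\nu y_{xx}=h+v1_\omega,\qquad y(0)=y_0,\qquad y(T)=y_T.
\]
\end{proposition}
\begin{proof}
Put $\mathcal L^*q=-q_t-Aq-\nu q_{xx}$ for $q\in C^1([0,T];D)$. By Theorem \ref{T.obs} with viscosity $-\nu$, the linear form
\[
\ell(q)=\iint_Qhq+\la y_0,q(0)\ra-\la y_T,q(T)\ra
\]
is a continuous function of $(\mathcal L^*q,q|_{Q_\omega})\in L^2(0,T;X^{-2})\times L^2(Q_\omega)$. Its norm is at most $C(\|y_0\|_1+\|y_T\|_1+\|h\|_{L^2(Q)})$. Extend it by continuity to the closure of the set of these pairs, and by zero on the orthogonal complement. We obtain $(y,v)\in L^2(0,T;X^2)\times L^2(Q_\omega)$, linear in the data and with the same bound, such that
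\[
\int_0^T\la\mathcal L^*q,y\ra-\iint_{Q_\omega}vq=\ell(q)\qquad\mbox{for all }q.
\]
Test functions with compact support in time give the equation. Lemma \ref{L.id} then gives the bound in $Y^1_T$, and general test functions give the values at $t=0$ and $t=T$.
\end{proof}

\subsection{Square integrable data}

For $u\in L^2$, the two obvious linearizations of $yy_x$ do not give uniform estimates. The operator $z\mapsto\frac12(uz)_x$ is not skew-symmetric, so its energy estimate needs viscosity. The operator $z\mapsto\frac13(2uz_x+u_xz)$ is skew-symmetric, but does not map $H$ into $X^{-2}$. We construct one that has both properties.

Let $\hat u(k)$, $k\in\frac{2\pi}L\mathbb Z$, be the Fourier coefficients of $u$ on $(0,L)$. Define
\[
\la N_uz,w\ra:=L\sum_{k_1+k_2+k_3=0}m(k_1,k_2,k_3)\,\hat u(k_1)\hat z(k_2)\hat w(k_3),\qquad m:=\frac{ik_2k_3(k_3-k_2)}{k_1^2+k_2^2+k_3^2},
\]
with $m(0,0,0)=0$. This form is real on real functions, since $m(-k)=\overline{m(k)}$.

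\begin{lema}\label{L.N}
For $u\in H$,
\begin{equation}\label{Nbounds}
\|N_uz\|_{-2}\leq C\|u\|\|z\|,\qquad\|N_uz\|_{-1}\leq C\|u\|\|z\|^{1/2}\|z\|_1^{1/2}.
\end{equation}
Moreover $\la N_uz,w\ra=-\la N_uw,z\ra$ for $z,w\in X^1$, and $N_yy=yy_x$ for $y\in H$.
\end{lema}
\begin{proof}
We have $|m|\leq2|k_3|$. By Young's inequality the sum is bounded both by $C\|u\|\|z\|\|k\hat w\|_{\ell^1}$ and by $C\|u\|\|\hat z\|_{\ell^1}\|k\hat w\|_{\ell^2}$. For $j=1,2$, the space $X^j$ is contained in $H^j(\mathbb R/L\mathbb Z)$. Hence $\|k\hat w\|_{\ell^1}\leq C\|w\|_2$, $\|k\hat w\|_{\ell^2}\leq C\|w\|_1$ and $\|\hat z\|_{\ell^1}^2\leq C\|z\|\|z\|_1$. This proves \eqref{Nbounds}.

The symbol is antisymmetric in $(k_2,k_3)$, which gives the skew-symmetry. Finally, when $k_1+k_2+k_3=0$,
\[
m(k_1,k_2,k_3)+m(k_2,k_1,k_3)=ik_3\,\frac{k_3(k_1+k_2)-k_1^2-k_2^2}{k_1^2+k_2^2+k_3^2}=-ik_3.
\]
Therefore $\la N_yy,w\ra=-\frac12\int y^2w'$.
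\end{proof}

Set $\kappa=\mu$ for problem (a) and $\kappa=0$ for problem (b). With the notation \eqref{notation}, consider
\begin{equation}\label{linN}
y_t+Ay-(dy_x)_x+N_uy=v_0+\sqrt\kappa\,\partial_xv_1,\qquad y(0)=y_0.
\end{equation}

\begin{proposition}\label{P.rough}
Let $T,\bar\mu>0$. There exist $r_0\in(0,1]$ and $C_1>0$ with the following property. Assume $\inf\nu>0$, $\nu\leq\mu\leq\bar\mu$ and $\|u\|_{L^\infty(0,T;H)}\leq r_0$. Then, for $y_0\in H$ and $v_0,v_1\in L^2(Q)$, problem \eqref{linN} has a unique solution in $Y^0_T$, and
\begin{equation}\label{enN}
\sup_t\|y(t)\|^2+\int_0^T(\nu+\kappa)\|y_x\|^2\leq C_1\bigl(\|y_0\|^2+\|v_0\|_{L^2(Q)}^2+\|v_1\|_{L^2(Q)}^2\bigr).
\end{equation}
For data as in {\rm(a)} or {\rm(b)}, there are $v_0,v_1$ vanishing outside $Q_\omega$ such that $y(T)=y_T$ and
\begin{equation}\label{costN}
\|v_0\|_{L^2(Q)}+\|v_1\|_{L^2(Q)}\leq C_1\cN.
\end{equation}
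\end{proposition}
\begin{proof}
\textit{Step 1. Energy estimate.} Since $d\geq\inf\nu>0$ and $\la N_uy,y\ra=0$, existence and uniqueness follow as in the case $j=0$ of Proposition \ref{P.lin}. For $z\in X^1$, Lemma \ref{L.N} gives
\begin{equation}\label{comm}
|\la N_uz,\beta z\ra|=|\la N_uz,(\beta-1)z\ra|\leq C\kappa\|z\|^{1/2}\|z\|_1^{3/2}\leq\frac\kappa2\int\beta z_x^2+C\kappa\|z\|^2.
\end{equation}
Also $\sqrt\kappa\,|\la\partial_xv_1,\beta y\ra|\leq\frac\kappa2\int\beta y_x^2+C\|v_1\|^2$. Now \eqref{weighted} with the upper sign, \eqref{signs} and Gronwall's lemma give \eqref{enN}.

\smallskip\noindent\textit{Step 2. Observability.} For $q_T\in H$, let $q\in Y^0_T$ solve the adjoint problem
\[
q_t+Aq+(dq_x)_x+N_uq=0,\qquad q(T)=q_T,
\]
which is well posed backward in time for the same reasons. Apply Theorem \ref{T.obs} with viscosity $-\nu$ and $f=-2L\kappa(\theta q_x)_x-N_uq$. By \eqref{Nbounds},
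\[
\|f\|_{-2}\leq C\|q\|_{L^2(\omega)}+Cr_0\|q\|.
\]
The last term is absorbed if $r_0$ is small. By \eqref{energy}, $\|q(t)\|$ is nondecreasing, so $T\|q(0)\|^2\leq\|q\|_{L^2(Q)}^2$. Thus
\begin{equation}\label{obs1}
\|q(0)\|+\|q_T\|_{-1}+\|q\|_{L^2(Q)}\leq C\|q\|_{L^2(Q_\omega)}.
\end{equation}
In case (a) we have $2\kappa-\nu\geq\kappa$. Then \eqref{weighted} with the lower sign, \eqref{signs} and \eqref{comm} give
\[
\frac d{dt}\int\beta q^2\leq C\kappa\|q_x\|^2_{L^2(\omega)}+C\|q\|^2.
\]
Integrate from $t$ to $T$, average over $t$, and use \eqref{obs1}. In case (a) we obtain
\begin{equation}\label{obs2}
\|q_T\|\leq C\bigl(\|q\|_{L^2(Q_\omega)}+\sqrt\kappa\,\|q_x\|_{L^2(Q_\omega)}\bigr).
\end{equation}

\noindent\textit{Step 3. Duality.} For $v_0,v_1$ vanishing outside $Q_\omega$, the solution of \eqref{linN} satisfies
\[
\la y(T),q_T\ra-\la y_0,q(0)\ra=\iint_{Q_\omega}\bigl(v_0q-\sqrt\kappa\,v_1q_x\bigr).
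\]
By \eqref{obs1} and \eqref{obs2}, in both cases $\la y_T,q_T\ra-\la y_0,q(0)\ra$ is a linear function of $(q,-\sqrt\kappa q_x)\in L^2(Q_\omega)^2$ of norm at most $C\cN$. The Riesz theorem represents it by a pair $(v_0,v_1)$ satisfying \eqref{costN}. For this pair, $y(T)=y_T$.
\end{proof}

\section{Local exact controllability}\label{S.loc}

\begin{proof}[Proof of Theorem \ref{T.local}]
We take all constants from the previous section with $\bar\mu+1$ in place of $\bar\mu$.

\smallskip\noindent\textit{Step 1. Problem {\rm(c)}.} For $u\in Y^1_T$, let $(\Phi(u),v)$ be given by Proposition \ref{P.strong} with $h=-uu_x$. We have
\[
\|uu_x-\tilde u\tilde u_x\|_{L^2(Q)}\leq C\bigl(\|u\|_{Y^1_T}+\|\tilde u\|_{Y^1_T}\bigr)\|u-\tilde u\|_{Y^1_T}.
\]
So, for small $\delta$, $\Phi$ is a contraction on a ball of radius $C\cN$ in $Y^1_T$. Its fixed point $y$ is a strong solution from $y_0$ to $y_T$, and $\|v\|_{L^2(Q_\omega)}\leq C\cN$.

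Any strong solution is unique in $Y^0_T$. Indeed, let $y+z\in Y^0_T$ be another solution with the same data and control. Since $\nu\geq0$, \eqref{energy} gives
\[
\frac d{dt}\|z\|^2\leq-\int y_xz^2\leq C\|y\|_2\|z\|^2,
\]
and Gronwall's lemma gives $z=0$.

\smallskip\noindent\textit{Step 2. Problems {\rm(a)} and {\rm(b)} when $\inf\nu>0$.} Let $\mathcal K$ be the set of $u\in L^2(Q)$ with $\|u\|_{L^\infty(0,T;H)}\leq r_0$. It is closed and convex. For $u\in\mathcal K$, let $\Psi(u)$ be the set of solutions $y\in Y^0_T$ of \eqref{linN} with $y(T)=y_T$ whose controls vanish outside $Q_\omega$ and satisfy \eqref{costN}. This set is convex, and it is nonempty by Proposition \ref{P.rough}. By \eqref{enN} it is contained in $\mathcal K$ when $\cN\leq\delta$, where $\delta$ depends only on $r_0$ and $C_1$.

All the sets $\Psi(u)$ lie in one bounded subset of $L^2(0,T;X^1)\cap H^1(0,T;X^{-2})$, hence in a compact convex subset of $\mathcal K$. This subset depends on $\inf\nu$, but $\delta$ and $C_1$ do not.

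The graph of $\Psi$ is closed. To see this, let $u_n\to u$ and $y_n\to y$ in $L^2(Q)$, with $y_n\in\Psi(u_n)$. By \eqref{Nbounds}, $N_{u_n}y_n\to N_uy$ in $L^1(0,T;X^{-2})$. Along a subsequence the controls converge weakly, and $y_n$ converges weakly in $L^2(0,T;X^1)\cap H^1(0,T;X^{-2})$. So the equation, the end values and \eqref{costN} pass to the limit, and $y\in Y^0_T$ by Lemma \ref{L.id}.

Kakutani's theorem gives $y\in\Psi(y)$. Since $N_yy=yy_x$, this function solves \eqref{sys} with
\[
v=v_0+\sqrt\kappa\,\partial_x\bigl(v_1+2L\sqrt\kappa\,\theta y_x\bigr).
\]
In case (a) we rename the expression in parentheses $v_1$, and in case (b) we set $v_1=0$. By \eqref{enN} and \eqref{costN},
\begin{equation}\label{unif}
\|v_0\|^2_{L^2(Q)}+\|v_1\|^2_{L^2(Q)}+\sup_t\|y(t)\|^2+\int_0^T\nu\|y_x\|^2\leq C\cN^2.
\end{equation}
Uniqueness in $Y^0_T$ was noted in Remark \ref{R.reach}.

\smallskip\noindent\textit{Step 3. Problems {\rm(a)} and {\rm(b)} when $\inf\nu=0$.} Apply Step 2 with $\nu_n=\nu+1/n$ and $\mu_n=\mu+1/n$. We get solutions $y_n$ and controls $v^n=v_0^n+\sqrt{\mu_n}\,\partial_xv_1^n$ that satisfy \eqref{unif} with $\nu_n$ in place of $\nu$. Along a subsequence, $y_n,v^n_0,v_1^n$ converge weakly in $L^2(Q)$ to $y,v_0,v_1$.

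By \eqref{unif}, $g_n=\nu_n\partial_x^2y_n+v^n$ is bounded in $L^2(0,T;X^{-1})$. Testing against elements of $D$ identifies its weak limit as $\nu y_{xx}+v_0+\sqrt\mu\,\partial_xv_1$. By Lemma \ref{L.comp}, $y$ is a solution of \eqref{sys} with $y(T)=y_T$. The bound on the controls is preserved by weak limits.
\end{proof}

\section{Stabilization and global exact controllability}\label{S.glob}

We study, for $t>0$, the closed-loop system
\begin{equation}\label{fb}
y_t+Ay-\nu y_{xx}+yy_x=2L\kappa(\theta y_x)_x-\theta y,\qquad y(0)=y_0.
\end{equation}
Theorem \ref{T.stab} is the case $\kappa=0$ of the following result.

\begin{proposition}\label{P.stab}
Let $R,\bar\mu>0$. There exist $\kappa_*,C,\gamma>0$ with the following property. Assume
\[
0\leq\kappa\leq\kappa_*,\qquad-\kappa\leq\nu\leq\bar\mu,\qquad\inf(\nu+2\kappa)>0,\qquad\|y_0\|\leq R.
\]
Then the solution of \eqref{fb} given by Proposition \ref{P.nl} is global, and
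\begin{equation}\label{decay}
\|y(t)\|^2+\int_t^\infty(\nu+2\kappa)\|y_x\|^2\leq Ce^{-2\gamma t}\|y_0\|^2,\qquad t\geq0.
\end{equation}
If moreover $\kappa>0$ and $y_0\in X^1$, then, with $C_\kappa$ depending only on $R,\bar\mu,\kappa$,
\begin{equation}\label{decay1}
\|y(t)\|_1^2+\int_t^\infty\|y\|_2^2\leq C_\kappa e^{-2\gamma t}\|y_0\|_1^2,\qquad t\geq0.
\end{equation}
\end{proposition}
\begin{proof}
We use the notation \eqref{notation}. The hypotheses give $\nu_\kappa\geq\max(\kappa,|\nu|)$, and hence $|d|\leq C\nu_\kappa$. Take $\kappa_*\leq1$ so small that $\frac12\leq\beta\leq2$. Put
\[
E(t)=\int_0^L\beta y^2,\qquad\mathcal D(t)=\int_0^t\!\!\int_0^L\beta\bigl(\nu_\kappa y_x^2+2\theta y^2\bigr).
\]

\noindent\textit{Step 1. Weighted energy.} We use \eqref{weighted} with the upper sign and $g=-yy_x-\theta y$. The cubic term satisfies
\[
|\la yy_x,\beta y\ra|=\frac13\Bigl|\int\beta'y^3\Bigr|\leq C\kappa\|y\|^2\|y_x\|\leq\frac\kappa2\int\beta y_x^2+C\kappa\|y\|^4.
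\]
Therefore $E'+\mathcal D'\leq C\kappa(1+E)E$. Suppose $E(0)\leq2R^2$, and let $\kappa_*$ be small in terms of $R$ and $\bar\mu$. A continuity argument shows that the solution exists on $[0,1]$, that $E\leq2E(0)$ there, and that
\begin{equation}\label{step}
E(1)+\mathcal D(1)\leq(1+C_2\kappa)E(0),\qquad C_2=C_2(R,\bar\mu).
\end{equation}

\noindent\textit{Step 2. A lower bound for the dissipation.} We claim that there is $c=c(R,\bar\mu)\in(0,1)$ such that $\mathcal D(1)\geq cE(0)$ whenever $E(0)\leq2R^2$.

If not, there are admissible $\kappa_n,\nu_n$ and solutions $y_n$ with $\mathcal D_n(1)/E_n(0)\to0$. Put $\sigma_n=\|y_n(0)\|\in(0,2R]$ and $z_n=y_n/\sigma_n$. We may assume that $\sigma_n\to\sigma$. Then
\[
\partial_tz_n+Az_n+\sigma_nz_n\partial_xz_n=g_n:=\partial_x(d_n\partial_xz_n)-\theta z_n,
\]
and
\[
\int_0^1\!\!\int_0^L\bigl((\nu_n+2\kappa_n)|\partial_xz_n|^2+\theta z_n^2\bigr)\longrightarrow0.
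\]
Since $|d_n|\leq C(\nu_n+2\kappa_n)\leq C$, we have $g_n\to0$ in $L^2(0,1;X^{-1})$ and $\int_0^1|\la g_n,z_n\ra|\to0$. By \eqref{energy}, $\|z_n(t)\|\to1$ uniformly on $[0,1]$.

By Lemma \ref{L.comp}, a subsequence converges strongly in $L^2((0,L)\times(0,1))$ to some $z\in L^\infty(0,1;H)$ with $z_t+Az+\sigma zz_x=0$. This limit has norm one and vanishes in $\omega_0\times(0,1)$. This contradicts Lemma \ref{L.uc} and proves the claim.

\smallskip\noindent\textit{Step 3. Decay.} Decrease $\kappa_*$ so that $C_2\kappa_*\leq c/2$. Then \eqref{step} gives $E(1)\leq(1-c/2)E(0)$ and $\mathcal D(1)\leq2E(0)$. The hypotheses on $\nu$ are invariant under time translations, so we can iterate. This proves \eqref{decay}.

Let now $\kappa>0$, so that $\nu_\kappa\geq\kappa$. By \eqref{decay}, for each integer $n\geq1$ there is $t_n\in(n-1,n)$ with $\|y(t_n)\|_1\leq C_\kappa e^{-\gamma n}\|y_0\|$. Apply Proposition \ref{P.nl}\,ii) on $[0,1]$ and on each interval $[t_n,n+1]$. Summing the resulting bounds gives \eqref{decay1}.
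\end{proof}

\begin{proof}[Proof of Theorem \ref{T.global}]
We take all constants with $\bar\mu+1$ in place of $\bar\mu$. Let $\delta$ be given by Theorem \ref{T.local} for the time $1$. Let $\kappa_*$ be as in Proposition \ref{P.stab}, for both $\theta$ and $\theta(L-\cdot)$. Put $\mu_*=\kappa_*/2$ and $\delta_*=\delta/2$. When Proposition \ref{P.stab} is used on a bounded time interval, the viscosity is extended by an admissible constant.

In Steps 1--3 we assume $\mu\leq\kappa_*$, and also $\inf\nu>0$ in cases (a) and (b). Write $T=2T_1+1$.

\smallskip\noindent\textit{Step 1. From $y_0$ to a small state.} On $[0,T_1]$ let $y$ solve \eqref{fb}, with $\kappa=0$ in cases (a) and (b), and $\kappa=\kappa_*$ in case (c). The control is the right side of \eqref{fb}. By \eqref{decay} or \eqref{decay1}, its $L^2$ norm is at most $C\cN$. The norm of $y(T_1)$, taken in the same space as that of $y_0$, is at most $Ce^{-\gamma T_1}\cN$.

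\smallskip\noindent\textit{Step 2. From a small state to $y_T$.} Let $\tilde y$ solve \eqref{fb} on $[0,T_1]$ with initial state $y_T(L-\cdot)$, viscosity $-\nu(T-t)$, and $\theta(L-\cdot)$ in place of $\theta$. We take $\kappa=\mu$ in case (a), and $\kappa=\kappa_*$ in cases (b) and (c). Since $\kappa>0$ and $\nu\leq\mu\leq\kappa$, Proposition \ref{P.stab} applies.

Set $y(x,t)=\tilde y(L-x,T-t)$ for $t\in[T_1+1,T]$. This function ends at $y_T$ and solves the equation in \eqref{sys} with
\[
v=\theta y-2L\kappa(\theta y_x)_x.
\]
In case (a), $v=v_0+\sqrt\mu\,\partial_xv_1$ with $v_0=\theta y$ and $v_1=-2L\sqrt\mu\,\theta y_x$. By \eqref{decay}, both have $L^2$ norm at most $C\|y_T\|$, with $C$ independent of $\mu$. In cases (b) and (c), \eqref{decay1} gives $\|v\|_{L^2}\leq C\|y_T\|_1$. In all cases the norm of $y(T_1+1)$, taken in the same space as that of $y_T$, is at most $Ce^{-\gamma T_1}\cN$.

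\smallskip\noindent\textit{Step 3. Junction.} Choose $T_0$ so that $2Ce^{-\gamma T_1}R\leq\delta$ for $T\geq T_0$. Theorem \ref{T.local} then joins $y(T_1)$ to $y(T_1+1)$ in time one. The concatenation of the three pieces is a solution from $y_0$ to $y_T$. It belongs to $Y^0_T$, and to $Y^1_T$ in case (c). The controls have norm at most $C\cN$. Uniqueness in $Y^0_T$ holds as in Section \ref{S.loc}. In cases (a) and (b), \eqref{unif} holds on the whole of $[0,T]$. On the last piece this follows from \eqref{decay} and $2\kappa-\nu\geq\nu$.

\smallskip\noindent\textit{Step 4. The remaining cases.} The condition $\mu\leq\kappa_*$ was used only in Step 2. If the norm of $y_T$ is at most $\delta_*$, we omit that step. We apply Step 1 on $[0,T-1]$ and Theorem \ref{T.local} on $[T-1,T]$.

Finally, suppose that $\inf\nu=0$ in case (a) or (b). We apply the construction to $\nu+1/n$ and $\mu+1/n$. If $\mu\leq\mu_*$, then $\mu+1/n\leq\kappa_*$ for large $n$. Since \eqref{unif} holds uniformly in $n$, we can pass to the limit as in Step 3 of the proof of Theorem \ref{T.local}.
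\end{proof}

\begin{proof}[Proof of Corollary \ref{C.traj}]
Apply Theorem \ref{T.global} with $2R$ in place of $R$. Choose $T\geq T_0$ such that $Re^{-\mu_*\pi^2T/L^2}\leq\delta_*$. The energy identity and Poincar\'e's inequality give $\|\overline y(T)\|\leq Re^{-\nu\pi^2T/L^2}$. So $\cN\leq2R$, and either $\nu\leq\mu_*$ or $\|\overline y(T)\|\leq\delta_*$. Theorem \ref{T.global} applies in both situations.
\end{proof}

\end{document}
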